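# A short proof of the optimal privacy budget for differentially private *k*-anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A user of a location-based service can conceal a query interest by reporting it together with $k-1$ dummies. Differentially private $k$-anonymity ($\epsilon$-DPkA) asks that, under a known prior, the posterior probabilities of the reported interests differ by a factor of at most $e^{\epsilon}$. Wang et al. determined when 0-DPkA is achievable, reduced the general case to this one by transforming the prior, and minimized $\epsilon$ with a linear program. This paper derives all three results from one counting inequality and one sampling identity. For a positive prior $p_1\geqslant\dots\geqslant p_n$ and $1\leqslant k\leqslant n$, the proof shows that $\epsilon$-DPkA is achievable if and only if $\sum_j\min\{1,e^{\epsilon}p_j/p_1\}\geqslant k$. The minimum budget follows in closed form, and classical systematic sampling attains it without linear programming.

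**Keywords** $k$-Anonymity · Differential privacy · Query privacy · Systematic sampling

## 1 Introduction

A query to a location-based service (LBS) tells the provider what the user is looking for. The user's device can obscure this by sending $k$ query interests, only one of which is real. However, a provider who knows how popular each interest is may still identify the real one. To limit such inference, Wang et al. [10] introduced differentially private $k$-anonymity (DPkA), which bounds the ratio between the posterior probabilities of any two reported interests.

The main result of [10] determines the best achievable privacy in three steps. First, 0-DPkA is achievable exactly when no prior probability exceeds $1/k$ (Lemma 1 and Theorem 3 there). Second, $\epsilon$-DPkA is achievable exactly when 0-DPkA becomes achievable after each prior probability is divided by a suitable factor in $[1,e^{\epsilon}]$ (Theorem 4 there). Third, a linear program finds the best factors, which yield an optimal mechanism (Algorithm 4 there).

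We replace these steps with a single argument. The key observation is that only the most popular interest needs to be examined. Counting the dummies that can accompany it gives a lower bound on $\epsilon$, and one explicit mechanism always meets this bound.

The contributions, for every finite set of at least $k$ interests with a known positive prior, are as follows:

- We prove the equivalence theorem of [10] through an explicit criterion for achievability. The threshold $1/k$ is the case $\epsilon=0$ of that criterion and needs no separate argument.
- We obtain the minimum budget and optimal transformation factors in closed form, so the linear program is no longer needed.

The proof is self-contained. Its sampling step is Madow's systematic sampling [4], which also appears as the layer construction in [10].

Section 2 fixes the model, and Section 3 recalls the two privacy notions. Section 4 contains the entire proof. Section 5 compares it with earlier work, and Section 6 concludes.

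## 2 Preliminary

This section describes the setting of [10] in a lighter notation.

### 2.1 Adversary model

Let $I=\{1,\dots,n\}$ be the set of query interests, and let $1\leqslant k\leqslant n$. The real interest is $j$ with prior probability $p_j$, where

$$p_1\geqslant p_2\geqslant\dots\geqslant p_n>0,\qquad \sum_{j\in I}p_j=1.$$

Positivity is implicit in [10], whose definitions divide by these probabilities. An interest with prior zero is never real and cannot serve as a dummy under a finite budget, so it can be deleted.

A *$k$-set* is a subset of $I$ with exactly $k$ elements. A *mechanism* assigns to each $j\in I$ a probability distribution $P(\cdot\mid j)$ on $k$-sets, with $P(S\mid j)=0$ whenever $j\notin S$. In the terms of [10], the reported sets form the covering family, and $P$ is the probability assignment matrix.

The adversary knows the prior and the mechanism. On seeing a report $S$, it assigns to each $j\in S$ a posterior probability proportional to $p_jP(S\mid j)$.

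### 2.2 Notation and description

Table 1 collects the symbols used below.

**Table 1** Notation

| Notation | Description |
|---|---|
| $p_j$ | prior probability of interest $j$ |
| $P(S\mid j)$ | probability of the report $S$ when $j$ is real |
| $\epsilon$, $\epsilon^*$ | a privacy budget, and the least achievable one |
| $f(t)$ | $\sum_{j\in I}\min\{1,tp_j\}$, for $t\geqslant0$ |
| $c$ | least $t$ with $f(t)=k$ |
| $\pi_j$ | $\min\{1,cp_j\}$ |

## 3 Differentially private *k*-anonymity in LBS

The following two notions come from Definitions 4 and 11 of [10].

**Definition 1** ($\epsilon$-DPkA) Let $\epsilon\geqslant0$. A mechanism satisfies $\epsilon$-DPkA if, for every $k$-set $S$ and all $i,j\in S$,

$$p_iP(S\mid i)\leqslant e^{\epsilon}\,p_jP(S\mid j).\tag{1}$$

If $S$ is reported with positive probability, (1) says that all posterior ratios within $S$ are at most $e^{\epsilon}$. For any other $S$, both sides are zero.

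**Definition 2** ($\epsilon$-transformed 0-DPkA) Let $\epsilon\geqslant0$. A mechanism satisfies $\epsilon$-transformed 0-DPkA if there are $\epsilon_1,\dots,\epsilon_n\in[0,\epsilon]$ such that, for every $k$-set $S$ and all $i,j\in S$,

$$e^{-\epsilon_i}p_iP(S\mid i)=e^{-\epsilon_j}p_jP(S\mid j).\tag{2}$$

This is 0-DPkA for the weights $e^{-\epsilon_j}p_j$, which need not sum to 1. We call either notion *achievable* if some mechanism satisfies it.

## 4 A mechanism for optimal differentially private *k*-anonymity

We first prove a necessary condition, then construct a mechanism, and finally show that the two match. Both use the function

$$f(t)=\sum_{j\in I}\min\{1,tp_j\}.$$

### 4.1 A necessary condition

A rare interest cannot accompany the most popular interest very often, yet every report must have $k$ members.

**Lemma 1** *If $\epsilon$-DPkA is achievable, then $f(e^{\epsilon}/p_1)\geqslant k$.*

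*Proof* Let $P$ satisfy $\epsilon$-DPkA. For every $j$ and every $k$-set $S\ni j$,

$$P(S\mid 1)\leqslant\frac{e^{\epsilon}p_j}{p_1}\,P(S\mid j).$$

Indeed, this is (1) if $1\in S$, and otherwise the left side is zero. Hence $\sum_{S\ni j}P(S\mid1)$ is at most $e^{\epsilon}p_j/p_1$. Being a probability, it is also at most 1. Since every report has $k$ members,

$$k=\sum_{j\in I}\sum_{S\ni j}P(S\mid1)\leqslant\sum_{j\in I}\min\Big\{1,\frac{e^{\epsilon}p_j}{p_1}\Big\}.\qquad\square$$

### 4.2 The mechanism

The function $f$ is continuous and nondecreasing, with $f(0)=0$ and $f(1/p_n)=n\geqslant k$. So there is a least $c>0$ with $f(c)=k$, and

$$f(t)\geqslant k\iff t\geqslant c.\tag{3}$$

The numbers $\pi_j=\min\{1,cp_j\}$ lie in $(0,1]$ and sum to $k$. Partition $[0,k)$ into consecutive intervals $J_1,\dots,J_n$ of lengths $\pi_1,\dots,\pi_n$, each closed on the left and open on the right. For $x\in[0,k)$, put

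$$S(x)=\{i\in I: J_i\text{ contains a point of }x+\mathbb Z\}.$$

**Algorithm 1** *SystematicReport*

**Input:** the real interest $j$
**Output:** a $k$-set containing $j$

1. Draw $x$ uniformly from $J_j$.
2. Return $S(x)$.

**Lemma 2** *Algorithm 1 is a mechanism. If $\mu(S)$ denotes the total length of $\{u\in[0,1):S(u)=S\}$, then*

$$\pi_jP(S\mid j)=\mu(S)\qquad\text{for every $k$-set $S$ and every }j\in S.\tag{4}$$

*Proof* Exactly $k$ points of $x+\mathbb Z$ lie in $[0,k)$, and a half-open interval of length at most 1 contains at most one of them. So $S(x)$ is a $k$-set, and it contains $j$ when $x\in J_j$.

Now let $j\in S$. Since $S(x)$ depends only on $x\bmod 1$, reduction modulo 1 maps $\{x\in J_j:S(x)=S\}$ into $\{u\in[0,1):S(u)=S\}$. This map is one-to-one because $\pi_j\leqslant1$, and it is onto because $j\in S$. It is a translation on each of at most two pieces, so the two sets have equal length. Their lengths are the two sides of (4). $\square$

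### 4.3 A sufficient and necessary condition

The two lemmas give the main theorem. The equivalence of (a) and (b) is Theorem 4 of [10].

**Theorem 1** *Let $p_1\geqslant\dots\geqslant p_n>0$ be a prior, let $1\leqslant k\leqslant n$, and let $\epsilon\geqslant0$. The following are equivalent:*

*(a) $\epsilon$-DPkA is achievable;*

*(b) $\epsilon$-transformed 0-DPkA is achievable;*

*(c) $\sum_{j\in I}\min\{1,e^{\epsilon}p_j/p_1\}\geqslant k$.*

*Whenever they hold, Algorithm 1 satisfies both notions.*

*Proof* (a) ⇒ (c) is Lemma 1.

(c) ⇒ (b). By (3), $cp_1\leqslant e^{\epsilon}$. Hence the numbers $\epsilon_j=\ln\max\{1,cp_j\}$ lie in $[0,\epsilon]$. They satisfy $e^{-\epsilon_j}p_j=\min\{p_j,1/c\}=\pi_j/c$. By (4), both sides of (2) equal $\mu(S)/c$ for Algorithm 1.

(b) ⇒ (a). A mechanism satisfying (2) also satisfies (1), since $\epsilon_i-\epsilon_j\leqslant\epsilon$. $\square$

Setting $\epsilon=0$ recovers Lemma 1 and Theorem 3 of [10].

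**Corollary 1** *In the setting of Theorem 1, 0-DPkA is achievable if and only if $p_1\leqslant1/k$.*

*Proof* At $\epsilon=0$, the sum in (c) is $\sum_jp_j/p_1=1/p_1$. $\square$

### 4.4 Achieving the optimal privacy budget

Algorithm 1 does not depend on $\epsilon$, so Theorem 1 already shows that it is optimal. It remains to evaluate its budget.

**Corollary 2** *In the setting of Theorem 1, the least achievable budget for either notion is*

$$\epsilon^*=\ln\max\{1,cp_1\},\qquad\text{where}\quad c=\max_{0\leqslant r<k}\frac{k-r}{p_{r+1}+\dots+p_n}.\tag{5}$$

*Algorithm 1 attains it, with $\epsilon_j=\ln\max\{1,cp_j\}$ in Definition 2.*

*Proof* By Theorem 1 and (3), a budget $\epsilon\geqslant0$ is achievable exactly when $e^{\epsilon}\geqslant cp_1$. Algorithm 1 then achieves it with the stated $\epsilon_j$.

To compute $c$, note that $f(t)\leqslant r+t(p_{r+1}+\dots+p_n)$ for every integer $0\leqslant r\leqslant n$, with equality when $r$ is the number of indices with $tp_j\geqslant1$. Thus $f(t)\geqslant k$ exactly when all these upper bounds are at least $k$. This is automatic for $r\geqslant k$. For $r<k$ it means $t\geqslant(k-r)/(p_{r+1}+\dots+p_n)$, so (3) gives the formula. $\square$

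This solves both optimization problems of [10] (Definitions 8 and 10 there).

For example, take $k=3$ and the prior $(0.5,0.2,0.15,0.1,0.05)$. Formula (5) gives $c=4$ and $\epsilon^*=\ln2$. The intervals are $[0,1)$, $[1,1.8)$, $[1.8,2.4)$, $[2.4,2.8)$ and $[2.8,3)$. Table 2 lists the possible reports, each of which has largest posterior ratio 2.

**Table 2** Algorithm 1 on the example

| $x\bmod1$ | Report $S$ | $p_jP(S\mid j)$ for $j\in S$ |
|---|---|---|
| $[0,0.4)$ | $\{1,2,3\}$ | $0.2,\ 0.1,\ 0.1$ |
| $[0.4,0.8)$ | $\{1,2,4\}$ | $0.2,\ 0.1,\ 0.1$ |
| $[0.8,1)$ | $\{1,3,5\}$ | $0.1,\ 0.05,\ 0.05$ |

In general, once the prior is sorted, computing $c$ and the intervals takes $O(n)$ arithmetic operations. Each query then takes one uniform draw and $k$ binary searches. At most $n$ different reports occur, because on $[0,1)$ the set $S(u)$ changes only at the fractional parts of the $n$ left endpoints, one of which is 0.

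## 5 Related work

DPkA draws on $k$-anonymity [7] and differential privacy [1], and it belongs to the dummy-based approaches to LBS privacy, such as [5]. The threshold for 0-DPkA appears in the conference paper [9], and the optimal mechanism for general priors appears in [10]. A personalized form of $k$-anonymity is studied in [11].

The proof in [10] is the closest to ours. It has five components:

1. a necessity argument for $\epsilon=0$;
2. a layer construction for $\epsilon=0$;
3. a proof of (a) ⇒ (b) that shrinks the joint probabilities of an arbitrary mechanism, report by report, and reassembles them into a new prior;
4. the implication (b) ⇒ (a);
5. a linear program in $n+1$ variables that selects the transformed prior.

We keep the one-line fourth component. We also keep the idea of the second, whose verification reduces to identity (4). The count in Lemma 1 and the explicit lengths $\pi_j$ replace the other three. As a result, no mechanism has to be modified, no optimization problem has to be solved, and $\epsilon=0$ is not treated separately.

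The sampling ingredients are classical. Selecting the intervals hit by a randomly shifted integer grid is due to Madow [4]. The capped values $\min\{1,cp_j\}$ are the standard inclusion probabilities for sampling proportional to size [8]. The small support of systematic sampling is also known [6].

Khouzani and Malacaria [2, 3] study channels in which each output is compatible with at most $k$ secrets. They find the minimum leakage in closed form for a broad class of entropy measures, using a linear feasibility system and majorization. Their optimal posterior keeps the largest prior probabilities and levels the others, and it is uniform when $p_1\leqslant1/k$. By (4), the posterior of Algorithm 1 on a report is proportional to $\max\{p_j,1/c\}$, so it has the shape they identified. We therefore claim no novelty for this posterior or for the sampling scheme. What we add is the counting bound for the worst-case posterior ratio, and the short proof of Theorem 1 and formula (5) that it permits.

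## 6 Conclusion

For a known positive prior on finitely many interests, $\epsilon$-DPkA is achievable exactly when the most popular interest can be supplied with enough dummies. Counting them proves necessity, and systematic sampling proves sufficiency. This one argument yields the threshold for 0-DPkA, the equivalence with the transformed problem, and an optimal mechanism with an explicit budget. As in [10], the guarantee concerns a single report.

## References

1. Dwork C (2006) Differential privacy. In: ICALP 2006, part II. Springer, pp 1–12
2. Khouzani MHR, Malacaria P (2016) Relative perfect secrecy: universally optimal strategies and channel design. In: 29th IEEE Computer Security Foundations Symposium, pp 61–76. https://doi.org/10.1109/CSF.2016.12
3. Khouzani MHR, Malacaria P (2018) Generalised entropies and metric-invariant optimal countermeasures for information leakage under symmetric constraints. arXiv:1811.09652
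4. Madow WG (1949) On the theory of systematic sampling, II. Ann Math Stat 20(3):333–354
5. Niu B, Li Q, Zhu X, Cao G, Li H (2014) Achieving k-anonymity in privacy-aware location-based services. In: IEEE INFOCOM
6. Pea J, Qualité L, Tillé Y (2007) Systematic sampling is a minimum support design. Comput Stat Data Anal 51(12):5591–5602
7. Sweeney L (2002) k-Anonymity: a model for protecting privacy. Int J Uncertain Fuzziness Knowl-Based Syst 10(5):557–570
8. Tillé Y (2006) Sampling algorithms. Springer, New York
9. Wang J et al (2016) Differentially private k-anonymity: achieving query privacy in location-based services. In: International Conference on Identification, Information and Knowledge in the Internet of Things
10. Wang J, Cai Z, Li Y, Yang D, Li J, Gao H (2018) Protecting query privacy with differentially private k-anonymity in location-based services. Pers Ubiquit Comput 22:453–469. https://doi.org/10.1007/s00779-018-1124-7
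11. Wang J, Cai Z, Yu J (2020) Achieving personalized k-anonymity-based content privacy for autonomous vehicles in CPS. IEEE Trans Ind Inform 16(6):4242–4251
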